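**ON THE MEAN SQUARE RISK OF SMOOTHING SPLINES TUNED BY GENERALIZED CROSS VALIDATION**

Claude

*Autonomous unpublished manuscript*

Generalized cross validation is the usual method for tuning a smoothing spline, and it is known to be asymptotically optimal in probability. This paper shows that under a random design it is not even rate optimal in mean square. For every penalty order $m\ge2$ and every function in a Sobolev ball, its risk has exact order $n^{-3/4}$, whereas the minimax rate is $n^{-2m/(2m+1)}$. For the cubic spline the risk equals $(0.763\ldots+o(1))\sigma^2n^{-3/4}$, whatever the function and the design density. The mean integrated squared error is infinite. We also find the weakest truncation of the criterion under which an oracle inequality holds: one residual degree of freedom is necessary and sufficient.

Key words: splines, generalized cross validation, random design, oracle inequality, spacings, stable law.

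2020 Mathematics Subject Classification: Primary 62G08, 62G20; secondary 60G70, 65D07.

## 1. Introduction and Main Results

A draftsman's spline forced through two very close pins stores an enormous bending energy, unless the pins are at almost the same height. The statistical spline inherits this property, and a large random sample contains many close pairs. This paper studies their effect on the most common data-driven choice of the smoothing parameter (see [8] and [17] for background). We observe

$$(1)\quad Y_i=f(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$

where the $X_i$ are i.i.d. with a continuous, strictly positive density $p$ on $[0,1]$, and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the design. Both $f$ and $\sigma>0$ are unknown. For a fixed integer $m\ge2$, the smoothing spline is

$$(2)\quad \hat f_\alpha=\arg\min_u\Big\{\frac1n\sum_{i=1}^n[Y_i-u(X_i)]^2+\alpha\int_0^1[u^{(m)}(x)]^2dx\Big\}.$$

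The case $m=2$ is the cubic spline. The values $\alpha=0$ and $\alpha=\infty$ are included as limits. The vector of fitted values is $S_\alpha\mathbf Y$, where $S_\alpha$ is a symmetric matrix. The conditional and unconditional risks of an estimator $\hat f$ are

$$R_X(\hat f,f)=\mathbf E\Big\{\frac1n\sum_{i=1}^n[\hat f(X_i)-f(X_i)]^2\Bigm|X\Big\},\qquad R(\hat f,f)=\mathbf ER_X(\hat f,f).$$

Our benchmark is the oracle risk

$$R^\circ=\min\{R_X(\hat f_\alpha,f):\ \operatorname{tr}S_\alpha\le n/2\}.$$

The constraint is immaterial when $R^\circ\le\sigma^2/4$, because a spline that violates it has risk above $\sigma^2/4$. On the Sobolev ball $\mathbb W(L)=\{f:\int_0^1[f^{(m)}]^2\le L\}$, for large $n$ and every design,

$$(3)\quad R^\circ\le C\sigma^2n^{-2m/(2m+1)}.$$

This is the minimax rate [16]. Throughout, $c$ and $C$ denote positive constants depending on $m$ and $p$. In statements about $\mathbb W(L)$ they may also depend on $L/\sigma^2$.

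Generalized cross validation (GCV) was proposed by Craven and Wahba [6]. We consider it together with its truncations. For $0\le r\le n/2$, let

$$(4)\quad \hat\alpha_r=\arg\min_{\alpha:\ \operatorname{tr}S_\alpha\le n-r}\ \frac{n\|\mathbf Y-S_\alpha\mathbf Y\|^2}{(n-\operatorname{tr}S_\alpha)^2},$$

where any measurable minimizer may be taken. Thus $r$ is the number of degrees of freedom reserved for the residuals, and $r=0$ gives the original method.

The classical justification of GCV is asymptotic. Under a condition on the eigenvalues, Li [12] proved that the ratio of its loss to the smallest loss tends to one in probability; see also [16]. Recent nonasymptotic results, such as [14], hold with high probability. It has also long been known that GCV sometimes undersmooths grossly, and several modifications address this [9], [13]. Wahba and Wang [18] obtained an exponentially small bound for the probability that the criterion has a minimum at zero, which suggests that the problem is confined to small samples.

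Less is known about the risk itself. Building on the work of Kneip [10], Cao and Golubev [5] proved an oracle inequality for GCV restricted to $\operatorname{tr}S_\alpha\le\sqrt n$. They remarked that $n/5$ can replace $\sqrt n$, and they left the original method open. Bellec and Yang [1] also point to the lack of an oracle inequality for GCV. Our main result shows that the expected inequality is false, and it determines the actual risk.

**Theorem 1.** *Fix $r\in[0,1)$. There is $c_r>0$ such that for all large $n$ and all $f\in\mathbb W(L)$,*

$$(5)\quad c_r\,\sigma^2n^{-3/4}\le R(\hat f_{\hat\alpha_r},f)\le C\sigma^2n^{-3/4}.$$

*If $m=2$, then, uniformly in $f\in\mathbb W(L)$,*

$$(6)\quad R(\hat f_{\hat\alpha_r},f)=\big(\kappa\sqrt{1-r}+o(1)\big)\sigma^2n^{-3/4},\qquad \kappa=\frac{2^{5/4}\sqrt\pi}{3\,\Gamma(3/4)^3}=0.763\ldots$$

*The same relations hold for $\sigma^2\,\mathbf P\{\operatorname{tr}S_{\hat\alpha_r}>n-1\}$.*

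Since $2m/(2m+1)\ge4/5$, the original GCV loses a power of $n$ at every point of the Sobolev ball, including $f=0$. The loss disappears exactly at $r=1$.

**Theorem 2.** *For $n\ge n_0(m,p)$, uniformly in $f$, $\sigma$, $r\in[1,n/2]$, and $\gamma\in(0,1)$,*

$$(7)\quad R(\hat f_{\hat\alpha_r},f)\le\mathbf E\Big[\Big(1+\gamma+\frac{CR^\circ}{\sigma^2}\Big)R^\circ\Big]+\frac{C\sigma^2}{n\gamma}.$$

For $f=0$ we have $R^\circ=m\sigma^2/n$, so Theorem 1 shows that (7) fails for every $r<1$. Under a random design, the restriction $\operatorname{tr}S_\alpha\le\sqrt n$ of [5] can therefore be relaxed to $\operatorname{tr}S_\alpha\le n-1$, and no further.

Between the design points the failure is more severe.

**Theorem 3.** (a) *If $r\in[0,1]$, then for every $n\ge2m+2$ and every bounded $f$,*

$$\mathbf E\int_0^1[\hat f_{\hat\alpha_r}(x)-f(x)]^2dx=\infty.$$

(b) *There is $r_0$, depending only on $m$, such that this expectation is at most $C\sigma^2n^{-2m/(2m+1)}$ for all large $n$, all $r\in[r_0,n/2]$, and all $f\in\mathbb W(L)$.*

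**Remark 1.** The exponent $3/4$ has a simple informal explanation. A pair of design points at distance $g$ creates an eigenvalue of the penalty proportional to $g^{-2}$. With probability of order $n^{-1/4}$, the smallest gap is below $n^{-1/4}$ times the next smallest. One eigenvalue then exceeds all the others by a factor $\sqrt n$, and near $\alpha=0$ the criterion is comparable to $n(Y_i-Y_j)^2+O(\sigma^2)$, where $i,j$ is the closest pair. With probability of order $n^{-1/2}$, these two observations agree so well that interpolation wins. The loss is then $\sigma^2$.

**Remark 2.** Theorem 1 is compatible with optimality in probability. The proofs of Lemmas 5 and 6 give the conditional version of (7) for $r=0$ on a set of designs whose probability tends to one. The remaining designs dominate the average. Seifert and Gasser [15] found that exceptional designs can also make the unconditional variance of local polynomials infinite. Here, as Theorem 3(b) shows, the cause is the tuning rule. We do not determine the smallest $r_0$, nor the asymptotic constant in (5) for $m\ge3$.

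Away from interpolation, we use the inequalities for ordered processes from [5] and [10]. The new part of the argument concerns the largest Demmler–Reinsch eigenvalues [7]. They are heavy tailed, with index $1/2$ for every $m\ge2$, and we estimate the probability that one of them dominates the rest. The constant $\kappa$ comes from a stable law, which arises as in [11].

## 2. Proofs

**2.1. PRELIMINARIES.** By scale equivariance we take $\sigma=1$. Except in the proof of Theorem 3(a), $n$ is assumed to be large. We write $u\asymp v$ if $cv\le u\le Cv$.

Number the design points in increasing order. Let $\eta_0,\dots,\eta_n$ be independent standard exponential variables with sum $\Lambda$, and let $F$ be the distribution function of $p$. We may assume that $F(X_i)=(\eta_0+\dots+\eta_{i-1})/\Lambda$. Put $x_i=\Lambda X_i$ and $g_i=x_{i+1}-x_i$. The ratio $g_i/\eta_i$ is the mean of $1/(p\circ F^{-1})$ over $[F(X_i),F(X_{i+1})]$, so $g_i\asymp\eta_i$. The symbols $\mathbf P_X$ and $\mathbf E_X$ mean conditioning on all the $\eta_i$.

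Define the penalty matrix $K$ by

$$y^\top Ky=\min\Big\{\int_{\mathbb R}[u^{(m)}]^2:\ u(x_i)=y_i,\ i=1,\dots,n\Big\}.$$

Then $S_\alpha=(I+\beta K)^{-1}$ with $\beta=n\Lambda^{2m-1}\alpha$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K$ in *decreasing* order; the last $m$ vanish. In an orthonormal eigenbasis the data are $Z_k=\theta_k+\xi_k$, where the $\xi_k$ are i.i.d. $\mathcal N(0,1)$ and independent of the $\eta_i$. Put

$$a_k=\frac{\beta\lambda_k}{1+\beta\lambda_k},\quad h_k=1-a_k,\quad A=\sum a_k,\quad B=\sum a_k^2,\quad H_j=\sum h_k^j,$$

and let $T=\operatorname{tr}K$, $T'=T-\lambda_1$. The criterion, $n$ times the loss, and $n$ times the conditional risk are

$$G(\beta)=\frac{n}{A^2}\sum a_k^2Z_k^2,\qquad \ell(\beta)=\sum(\xi_k-a_kZ_k)^2,\qquad \mathcal R(\beta)=\sum a_k^2\theta_k^2+H_2.$$

At $\beta=0$, ratios such as $a_k/A$ and $A/\beta$ are understood as limits. The selected value $\hat\beta$ minimizes $G$ subject to $A\ge r$. Let $\beta_*$ minimize $\mathcal R$ subject to $A\ge n/2$, and put $\mathcal R_*=\mathcal R(\beta_*)=nR^\circ$.

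For every design,

$$(8)\quad H_1=\operatorname{tr}S_\alpha\le C(1+\alpha^{-1/(2m)}).$$

This follows from a classical partition argument (cf. [3]). For $1\le l\le n$, cut $[0,1]$ into at most $2l$ intervals of length at most $1/l$, each with at most $2n/l$ design points. If $u,\dots,u^{(m-1)}$ vanish at their left ends, then $n^{-1}\sum u^2(X_i)\le2l^{-2m}\int[u^{(m)}]^2$. So at most $2ml$ eigenvalues of $S_\alpha$ exceed $(1+\alpha l^{2m}/2)^{-1}$, and summation gives (8). On $\mathbb W(L)$ the squared bias is at most $\alpha L$, as one sees by applying (2) to noiseless data. Thus (8) implies (3).

With $\rho=A/n$, direct expansion gives

$$\ell-\mathcal R=\sum h_k^2(\xi_k^2-1)-2\sum(a_k-a_k^2)\theta_k\xi_k$$

and

$$(9)\quad \rho^2\big(nG-\|\xi\|^2\big)=\mathcal R-H_1^2/n+\Xi,$$

where

$$\Xi=2\sum a_k^2\theta_k\xi_k-\sum(2h_k-h_k^2)(\xi_k^2-1)+(1-\rho^2)(\|\xi\|^2-n).$$

We use Lemmas 3 and 4 of [5] in the following form. For $j=1,2$, $s\ge1$, and $\gamma>0$, the variables

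$$\sup_\beta\Big[\Big|\sum a_k^j\theta_k\xi_k\Big|-\gamma\sum a_k^2\theta_k^2\Big]_+,\qquad \sup_\beta\Big[\Big|\sum h_k^j(\xi_k^2-1)\Big|-\gamma H_2\Big]_+$$

have $s$th moments at most $C_s\gamma^{-s}$, for any design and any $\theta$. Since $1-\rho^2\le2H_1/n\le2\sqrt{H_2/n}$, the last term of $\Xi$ is at most $\gamma H_2+(\|\xi\|^2-n)^2/(n\gamma)$ in absolute value. Hence

$$(10)\quad \zeta_\gamma=\sup_\beta\big[|\ell-\mathcal R|+|\Xi|-\gamma\mathcal R\big]_+\quad\text{satisfies}\quad \mathbf E_X\zeta_\gamma^s\le C_s\gamma^{-s}.$$

Finally, $\beta_*$ is admissible in (4) and $\ell\le2\|\xi\|^2+2nG$. This gives the crude bounds

$$(11)\quad nG(\hat\beta)\le8(\mathcal R_*+\|\xi\|^2),\qquad \ell(\hat\beta)\le18(\mathcal R_*+\|\xi\|^2).$$

**2.2. THE SPECTRUM OF THE PENALTY MATRIX.** Let $d_{i1}\le\dots\le d_{im}$ be the distances from $x_i$ to its $m$ nearest neighbors. Together with $x_i$, these neighbors form $m+1$ consecutive points, which we call the window of $i$. Put

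$$W_i=\big(d_{i1}^2\cdots d_{i,m-1}^2\,d_{im}\big)^{-1}.$$

The first lemma is deterministic. The matrix inequalities of Weyl, Ky Fan, and Mirsky used below can be found in [2].

**Lemma 1.** *The following holds for any $x_1<\dots<x_n$, $n>m$, with constants depending only on $m$.*

(a) *$K_{ii}\le CW_i$.*

(b) *If $k$ indices have disjoint windows and satisfy $W_i\ge t$, then $\lambda_k\ge ct$.*

(c) *If $K^{(i)}$ is the penalty matrix of the design with $x_i$ deleted, then $T'\le\operatorname{tr}K^{(i)}$.*

*Proof.* (a) Let $z_1,\dots,z_{m-1}$ be the $m-1$ nearest neighbors of $x_i$. Take a smooth $\varphi$ with $\varphi(0)=1$ that vanishes outside $(-1,1)$. The function

$$u(x)=\varphi\Big(\frac{x-x_i}{d_{im}}\Big)\prod_{l<m}\frac{x-z_l}{x_i-z_l}$$

equals one at $x_i$ and zero at the other design points. By the Leibniz rule, $|u^{(m)}|\le C/(d_{i1}\cdots d_{im})$. Integrating the square over the support proves (a).

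(b) The divided difference of $u$ over a window equals $(m!)^{-1}\int Mu^{(m)}$, where $M$ is a B-spline. It is a probability density on the convex hull of the window, bounded by $m$ over the length of this hull [4]. The coefficient of $u(x_i)$ in the divided difference is $\pm(d_{i1}\cdots d_{im})^{-1}$. Let $v_i$ be the vector of all coefficients, multiplied by $d_{im}^{1/2}$. Then $\|v_i\|^2\ge W_i$, and the Cauchy–Schwarz inequality gives $K\succeq c\sum v_iv_i^\top$, the sum being over disjoint windows. These $v_i$ are orthogonal, which proves (b).

(c) Minimizing $y^\top Ky$ over $y_i$ shows that $K^{(i)}$ is a Schur complement of $K$. Bordered by zeros, it differs from $K$ by a matrix of rank one. Weyl's inequality gives $\lambda_{k+1}(K)\le\lambda_k(K^{(i)})$. $\square$

Let $w_i$ be the value of $W_i$ computed with the gaps $\eta_j$ in place of $g_j$. Then $w_i\asymp W_i$, and $w_i$ depends only on $\eta_{i-m},\dots,\eta_{i+m-1}$. Within a residue class modulo $2m+1$, the $w_i$ are independent and the windows are disjoint. Let $w_{(1)}\ge w_{(2)}\ge\dots$ be the ordered values, and put

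$$q=4m+7,\quad J=36q(2m+1),\quad \tau=\sum_{j>J}w_{(j)},\quad N=n^2(\log n)^{2m-4}.$$

Lemma 1, Ky Fan's inequality, and Jensen's inequality for the concave function $\beta\lambda/(1+\beta\lambda)$ give

$$(12)\quad \lambda_k\ge cw_{((2m+1)k)},\qquad \sum_{k>J}\lambda_k\le C\tau,\qquad A(\beta)\le C\sum_i\min(1,\beta w_i).$$

**Lemma 2.** *Let $\psi(t)=t^{-1/2}(1+\log t)^{m-2}$. For $t\ge1$, uniformly in $i$,*

$$(13)\quad \mathbf P\{w_i>t\}\asymp\mathbf E\min(1,w_i/t)\asymp\psi(t),\qquad \mathbf P\Big\{\sum w_j>t\Big\}\le Cn\psi(t).$$

*Moreover, for fixed $k$, $1\le u\le N$, and $t\ge1$,*

$$(14)\quad \mathbf P\{w_{(k)}\le N/u\}\le C_k\exp(-cu^{1/4}),\qquad \mathbf P\{\tau>tN\}\le Ct^{-12q}.$$

*Proof.* The distances $d_1<\dots<d_m$ that define $w_i$ are the first points in the superposition of two independent unit Poisson processes, stopped after $i-1$ and $n-i$ points. Their joint density therefore lies between $e^{-2d_m}$ and $2^me^{-d_m}$.

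Let $v(z)$ be the volume of $\{u\in[0,1]^{m-1}:\prod u_l<z\}$. Then $v(z)\le Cz(1+|\log z|)^{m-2}$, and a matching lower bound holds for $z\le1$. Substitute $d_m=s$ and $d_l=su_l$ for $l<m$ to get

$$\mathbf P\{w_i>t\}\le C\int_0^\infty e^{-s}s^{m-1}v\big(t^{-1/2}s^{1/2-m}\big)\,ds\le C\psi(t).$$

The range $1\le s\le2$ gives the lower bound. Integration of the tail gives the second relation in (13). The third follows because $\sum w_j>t$ implies $\sum\min(1,w_j/t)\ge1$.

In one residue class, the number of $w_i$ exceeding $N/u$ is a sum of independent indicators with mean at least $cn\psi(N/u)\ge cu^{1/4}$. Chernoff's bound gives the first part of (14).

If $\tau>Jz$, then $\sum\min(1,w_j/z)\ge J$, so some residue class contributes at least $36q$ to this sum. By Chernoff's bound, the probability of this is at most $C[n\psi(z)]^{36q}$. It remains to take $z=tN/J$ and note that $n\psi(z)\le Ct^{-1/3}$. $\square$

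The next lemma describes typical designs.

**Lemma 3.** *Put $\beta_0=n^{-1.9}$. There is an event $\mathcal G$, determined by the $\eta_i$, with $\mathbf P(\mathcal G^c)\le Cn^{-q}$, on which $n/2\le\Lambda\le2n$ and*

$$(15)\quad \lambda_{10q}\ge n^{1.98},\qquad \sum_{k>J}\lambda_k\le n^{2.1};$$

$$(16)\quad A(1)\ge cn,\qquad B(\beta)\ge c\max\{A(\beta),n^{0.05}\}\ \text{ for }\beta\ge\beta_0;$$

$$(17)\quad H_2\ge cn\min\{1,\beta^{-1/(2m)}\},\qquad H_1\le CH_2\ \text{ for all }\beta.$$

*Also, for each fixed $\delta>0$ there is $c_\delta\in(0,1)$ such that, on $\mathcal G$,*

$$(18)\quad H_2-H_1^2/n\ge c_\delta H_2\quad\text{whenever }A\ge\delta n.$$

*Proof.* The bounds on $\Lambda$ are standard, and (15) follows from (12) and (14).

Let $\nu(t)=\#\{i:w_i>t\}$. Apply Chernoff's bound in each residue class at dyadic values of $t$. With the required probability, $\nu(t)\asymp n\psi(t)$ for all $1\le t\le n^{1.9}$. For $\beta_0\le\beta\le1$, (12) now gives

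$$(19)\quad cn\psi(1/\beta)\le B(\beta)\le A(\beta)\le C\beta\int_0^{1/\beta}\nu(t)\,dt\le Cn\psi(1/\beta).$$

Since $B$ increases and $A\le n$, this proves (16).

Call a gap short if $\eta_i\le1/200$. Outside an exponentially unlikely event, there are at most $n/100$ short gaps. For an integer $1\le l\le n/4$, form at least $n/(8l)$ disjoint groups of $3l$ consecutive gaps. At most $n/(50l)$ groups contain $l/2$ or more short gaps. In each remaining group, the first and last thirds have length at least $cl$. Such a group supports a smooth function $u$ that equals one on the middle third and has $\int[u^{(m)}]^2\le Cl^{1-2m}$. By the minimax principle,

$$(20)\quad \#\{k:\lambda_k\le Cl^{-2m}\}\ge cn/l.$$

Take $l=\max\{1,\lceil\beta^{1/(2m)}\rceil\}$, and use $H_2\ge m$ if $l>n/4$. This gives the first part of (17). By (8), $H_1\le C(1+n\beta^{-1/(2m)})$, and also $H_1\le n$. The second part follows.

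If $H_1/n$ is below a small constant, then (18) follows from $H_1\le CH_2$. Otherwise (8), (19), and $A\ge\delta n$ confine $\beta$ to a compact subset of $(0,\infty)$ that does not depend on $n$. By (12) and the bound on $\nu$, a fixed fraction of the $a_k$ then exceed $3/4$. By (20), a fixed fraction are below $1/4$. Since $H_2-H_1^2/n=\sum(a_k-A/n)^2$ and $H_2\le n$, we get (18). $\square$

We now turn to the designs with one dominating eigenvalue. Put $\Theta=T'/(\lambda_2\lambda_3)$ and note that $\Theta\ge1/\lambda_2$.

**Lemma 4.** *For $1\le s\le n$,*

$$(21)\quad \mathbf E\min(1,\lambda_1\Theta/s)\le Cs^{-1/2}.$$

*For each fixed $M\ge1$,*

$$(22)\quad \mathbf P\{\lambda_1\ge M\sqrt n\,T'\}\ge c_Mn^{-1/4}.$$

*Proof.* Given $i$, call $j$ far if $|j-i|>2m$. Let $\mu_i$ be the maximum of $1$ and the $(6m+3)$th largest far $w_j$. Let $\tau_i$ be the sum of the far $w_j$ with the $J$ largest removed. The pair $(\mu_i,\tau_i)$ is independent of $w_i$. Also $\mu_i\ge w_{(10m+4)}$ and $\tau_i\le\tau$. By (14) and the Cauchy–Schwarz inequality,

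$$\Theta_i=\mu_i^{-1}+\tau_i\mu_i^{-2}\quad\text{satisfies}\quad \mathbf E\,N\Theta_i\le C.$$

We have $w_{(10m+4)}\ge1$ outside an event of probability $C\exp(-c\sqrt n)$. In that case $\lambda_3\ge c\mu_i$. Ky Fan's inequality gives $T'\le(J+4m+1)\lambda_2+C\tau_i$, so $\Theta\le C\Theta_i$ for every $i$. As $\lambda_1\le C\sum w_i$, we obtain

$$\min\Big(1,\frac{\lambda_1\Theta}{s}\Big)\le C\sum_i(1+N\Theta_i)\min\Big(1,\frac{w_i}{sN}\Big).$$

By independence and (13), the right-hand side has mean at most $Cn\psi(sN)\le Cs^{-1/2}$. This proves (21).

For (22), put $\omega=(M_1\sqrt nN)^{-1/2}$, where $M_1$ is a large constant. For $i\in[n/4,3n/4]$ define

$$\mathcal A_i=\big\{n^{-1/m}\le\eta_{i+1}\le\dots\le\eta_{i+m-1}\le1,\quad \eta_i\cdots\eta_{i+m-2}\le\omega\big\}.$$

On this event $\eta_i\le n^{-1/m}$. Hence $d_{il}\le C\eta_{i+l-1}$ for $l\le m$, and $w_i\ge c\omega^{-2}$. Integrating first in $\eta_i$, we find

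$$\mathbf P(\mathcal A_i)\ge c\omega(\log n)^{m-2}=cM_1^{-1/2}n^{-5/4}.$$

Let $\mathcal A_i'$ be the event that the far $w_j$ sum to at most $C_1N$, and that $\eta_l\ge n^{-1/m}$ for all $l\notin[i,i+m-1]$ with $|l-i|\le2m+1$. It is independent of $\mathcal A_i$. By (13), its probability is at least $1/2$ if $C_1$ is large.

On $\mathcal A_i\cap\mathcal A_i'$, delete $x_i$. The far $W_j$ do not change, and the others are now at most $Cn^{(2m-1)/m}\le CN$. Lemma 1 gives $T'\le CN$ and $\lambda_1\ge cM_1\sqrt nN$. So the event in (22) occurs if $M_1$ is large enough. Finally, $w_i>C_1N$ on $\mathcal A_i$. The events $\mathcal A_i\cap\mathcal A_i'$ with $i$ divisible by $2m+1$ are therefore disjoint, and adding their probabilities proves (22). $\square$

**2.3. THE MINIMA OF THE CRITERION.** We first bound the probability that $G$ takes a moderate value where few residual degrees of freedom remain. For $\delta>0$, put

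$$\mathcal D=\{G(\beta)\le24\text{ for some }\beta\text{ with }A(\beta)\le\delta n\},$$

$$\mathcal D_1=\{G(\beta)\le24\text{ for some }\beta\text{ with }1\le A(\beta)\le\delta n\}.$$

**Lemma 5.** *There is $\delta=\delta(m,p)\in(0,1/2)$ such that the following holds for all $f$.*

(a) *On $\mathcal G$, outside an event of $\mathbf P_X$-probability at most $Cn^{-q}$, the inequalities $G(\beta)\le24$ and $A(\beta)\le\delta n$ imply that $A(\beta)/a_1(\beta)\le2J$ and $T>n^{2.3}$.*

(b) *On $\mathcal G$, $\ \mathbf P_X(\mathcal D)\le Cn^{-1/2}\min\{1,\lambda_1/(\sqrt n\lambda_2)\}+Cn^{-q}$.*

(c) *$\mathbf P(\mathcal D)\le Cn^{-3/4}$ and $\mathbf P(\mathcal D_1)\le C/n$.*

*Proof.* Suppose that $G(\beta)\le24$ and $A(\beta)\le\delta n$. For small $\delta$, (16) forces $\beta\le1$. There are three cases.

First, let $\beta\ge\beta_0$. Then $\beta\in[\beta',2\beta']$ for one of the $O(\log n)$ values $\beta'=2^j\beta_0\le1$. Since $A(\beta)\le2A(\beta')$, (16) gives, for small $\delta$,

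$$\sum a_k^2(\beta')Z_k^2\le24A^2(\beta)/n\le48\delta A(\beta')\le B(\beta')/4.$$

For $a\in[0,1]$ and any $\theta_k$, we have $\mathbf E_Xe^{-a^2Z_k^2/2}\le(1+a^2)^{-1/2}\le e^{-a^2/4}$. So the probability that the left-hand side is at most $B(\beta')/4$ does not exceed $e^{-B(\beta')/8}\le\exp(-cn^{0.05})$.

Second, let $\beta\le\beta_0$ and $A/\beta\le n^{2.3}$. By (15), $a_k/\beta\ge n^{1.9}/2$ for $k\le10q$. Hence $\sum_{k\le10q}Z_k^2\le Cn^{-0.2}$. The $Z_k$ are conditionally independent with bounded densities, so this has probability at most $Cn^{-q}$.

In the remaining case $T\ge A/\beta>n^{2.3}$. By (15), the indices $k>J$ contribute at most half of $A$, and so $A/a_1\le2J$. This proves (a).

Together, $A/a_1\le2J$ and $G\le24$ imply

$$(23)\quad |Z_k|\le Cn^{-1/2}\,a_1(\beta)/a_k(\beta),\qquad k=1,2,3.$$

The ratio $a_1/a_k$ is nonincreasing in $\beta$ and equals $\lambda_1/\lambda_k$ at zero. Using $k=1,2$, we obtain (b). Then (21) with $s=\sqrt n$ bounds $\mathbf P(\mathcal D)$.

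For $\mathcal D_1$, the same monotonicity lets us apply (23) at the value of $\beta$ where $A=1$. There $a_k\le1/2$, and hence $a_k\ge\beta\lambda_k/2$, for $k\ge2$. Also $1-a_1=\sum_{k\ge2}a_k\le\beta T'$. Therefore

$$a_1^2\le a_1=\beta\lambda_1(1-a_1)\le\beta^2\lambda_1T',\qquad \frac{a_1^2}{a_2a_3}\le4\lambda_1\Theta.$$

Using $k=1,2,3$ in (23), we get, on $\mathcal G$,

$$\mathbf P_X(\mathcal D_1)\le Cn^{-1/2}\min(1,\lambda_1\Theta/n)+Cn^{-q}.$$

It remains to apply (21) with $s=n$. $\square$

From now on $\delta$ is fixed as in Lemma 5, and $\zeta$ denotes $\zeta_\gamma$ with $\gamma=c_\delta/2$.

**Lemma 6.** *For all $f$, $r\in[0,n/2]$, and $\gamma\in(0,1)$,*

$$\mathbf E\,\ell(\hat\beta)\mathbf 1\{A(\hat\beta)\ge1\}\le\mathbf E\big[(1+\gamma+C\mathcal R_*/n)\mathcal R_*\big]+C/\gamma.$$

*Proof.* For designs with $\mathcal R_*>n$, (11) gives $\mathbf E_X\ell(\hat\beta)\le36\mathcal R_*^2/n$. So consider designs with $\mathcal R_*\le n$. By (11), the events $\mathcal G^c$ and $\{\|\xi\|^2>2n\}$ contribute $O(1)$. If $\|\xi\|^2\le2n$, then $G(\hat\beta)\le24$ and $\ell(\hat\beta)\le54n$. Thus the range $1\le A(\hat\beta)\le\delta n$ contributes at most $54n\mathbf P(\mathcal D_1)\le C$.

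It remains to treat $\mathcal G\cap\{A(\hat\beta)>\delta n\}$. By (9), (10), and (18),

$$(24)\quad \rho^2(nG-\|\xi\|^2)\ge c_\delta\mathcal R/2-\zeta\qquad\text{if }A\ge\delta n.$$

On the other hand, with $\rho_*=A(\beta_*)/n\ge1/2$,

$$(25)\quad nG(\hat\beta)-\|\xi\|^2\le nG(\beta_*)-\|\xi\|^2\le\rho_*^{-2}\big[(1+\gamma)\mathcal R_*+\zeta_\gamma\big].$$

Combining (24) with (25) for $\gamma=c_\delta/2$, we get the preliminary bound

$$(26)\quad \mathcal R(\hat\beta)\le C(\mathcal R_*+\zeta).$$

For general $\gamma$, relations (9), (10), and (25) give

$$\ell(\hat\beta)\le\rho_*^{-2}\big[(1+\gamma)\mathcal R_*+\zeta_\gamma\big]+H_1^2(\hat\beta)/n+\gamma\mathcal R(\hat\beta)+\zeta_\gamma.$$

By (17), $H_1\le C\mathcal R$ for all $\beta$. In particular, $\rho_*^{-2}\le1+C\mathcal R_*/n$. Inserting (26) and using (10), we bound the conditional expectation over the event in question by

$$\mathcal R_*+C\big(\gamma\mathcal R_*+\mathcal R_*^2/n+1/\gamma\big).$$

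Replacing $\gamma$ by $\gamma/C$ completes the proof. $\square$

**2.4. PROOF OF THEOREM 1.** In this section $f\in\mathbb W(L)$, all estimates are uniform in $f$, and constants may depend on $r$. By (3), $\mathcal R_*\le Cn^{1/5}$. By the definition of $K$,

$$(27)\quad \sum\lambda_k\theta_k^2\le\Lambda^{1-2m}L\le1\quad\text{on }\mathcal G.$$

Put $Q=\sum_{k\ge2}\lambda_k^2Z_k^2$. The constant in (6) comes from the following fact.

**Lemma 7.** *If $m=2$, then for each fixed $y>0$,*

$$n^{1/4}\,\mathbf P\{nQ\le y\lambda_1^2\}\to\kappa_0y^{1/4},\qquad \kappa_0=\frac{4\sqrt\pi}{2^{1/4}\,\Gamma(1/4)\,\Gamma(3/4)^2}.$$

*Proof.* We condition on everything except the smallest gaps, and show that the leading eigenvalues then behave like independent variables.

*Step 1: a factorization of $K$.* Define the tridiagonal matrix $\Omega$, indexed by $2,\dots,n-1$, by

$$(28)\quad z^\top\Omega z=\frac13\sum_{i=1}^{n-1}g_i(z_i^2+z_iz_{i+1}+z_{i+1}^2),\qquad z_1=z_n=0.$$

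Let $e_i$ denote the coordinate vectors. Reinsch's formula ([8], Theorem 2.1) states that $K=\Phi^\top\Phi$, where

$$\Phi=\sum_{i=1}^{n-1}g_i^{-1}u_i(e_{i+1}-e_i)^\top,\qquad u_i=\Omega^{-1/2}(e_i-e_{i+1}).$$

In the definition of $u_i$, the coordinates $1$ and $n$ are dropped. By (28), $\Omega$ lies between $1/2$ and $3/2$ times its diagonal in the order of quadratic forms. The Neumann series for the diagonally normalized matrix therefore gives

$$(29)\quad \|u_i\|^2\asymp\frac1{g_{i-1}+g_i}+\frac1{g_i+g_{i+1}},\qquad |u_i^\top u_j|\le C2^{-|i-j|}\|u_i\|\,\|u_j\|.$$

Terms involving $g_0$ or $g_n$ are omitted.

*Step 2: conditioning.* Let $I=\{1\le i<n:\eta_i\le n^{-2/3}\}$. Let $\mathcal F$ be generated by $I$ and the $\eta_j$ with $j\notin I$. Given $\mathcal F$, the variables

$$U_i=\frac{1-e^{-\eta_i}}{1-\exp(-n^{-2/3})},\qquad i\in I,$$

are independent and uniform on $[0,1]$. By union bounds and Chernoff's bound, the following $\mathcal F$-measurable conditions hold with probability $1-O(n^{-4/15})=1-o(n^{-1/4})$:

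- the elements of $I$ are at distance at least $\log^2n$ from each other and from $0$ and $n$;
- $\eta_{i\pm1}\ge n^{-0.6}$ for all $i\in I$;
- at least $cn^{1/3}$ indices $i\in I$ have $\eta_{i+1}\le1$;
- $\sum_{j\notin I}\eta_j\ge n/2$.

Assume these conditions. Let $\Phi_I$ be the part of the sum defining $\Phi$ with $i\in I$, and let $\lambda_k'$ be the eigenvalues of $\Phi_I^\top\Phi_I$. The vectors $e_{i+1}-e_i$, $i\in I$, are orthogonal. By (29), the nonzero $\lambda_k'$ are, up to uniform factors $1+o(1)$, the ordered values of $2\|u_i\|^2/g_i^2$, $i\in I$.

Given $\mathcal F$, varying the $\eta_j$ with $j\in I$ moves each $F(X_i)$ by $O(n^{-2/3})$. Since $p$ is uniformly continuous, each $g_i/\eta_i$ changes by a factor $1+o(1)$. Moreover, the terms of (28) with $i\in I$ make up a fraction $O(n^{-1/15})$ of that form. Hence $\Omega$, and with it each $\|u_i\|^2$, changes by a factor $1+o(1)$. Thus, uniformly in $i\in I$,

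$$\frac{2\|u_i\|^2}{g_i^2}=(1+o(1))\Big(\frac{b_i}{U_i}\Big)^2,\qquad b_i\asymp n^{2/3}\big(\eta_{i-1}^{-1}+\eta_{i+1}^{-1}\big)^{1/2},$$

with $\mathcal F$-measurable $b_i$. Our conditions imply

$$(30)\quad \max b_i\Big/\sum b_j\le Cn^{0.3-1/3}\to0.$$

*Step 3: the other gaps and the signal are negligible.* By (29), the Frobenius norm satisfies

$$\mathbf E\|\Phi-\Phi_I\|_F^2\le4\,\mathbf E\sum_{i\notin I}\|u_i\|^2g_i^{-2}\le Cn^{5/3}\log n.$$

By the inequalities of Markov and Mirsky, $\sum(\sqrt{\lambda_k}-\sqrt{\lambda_k'})^2\le n^{1.93}$ with probability $1-o(n^{-1/4})$. Minkowski's inequality then gives

$$\Big|\Big(\sum_{k\ge2}\lambda_k^2\xi_k^2\Big)^{1/4}-\Big(\sum_{k\ge2}\lambda_k'^{\,2}\xi_k^2\Big)^{1/4}\Big|\le n^{0.965}\max_k|\xi_k|^{1/2}.$$

By (13), (15), and (27), with probability $1-O(n^{-1/2})$ we also have $\max|\xi_k|\le\log n$ and

$$\sqrt{\lambda_1}\ge n^{0.99},\qquad \sum_{k\ge2}\lambda_k^2\xi_k^2\ge n^{3.96}\sum_{k=2}^{100}\xi_k^2\ge n^{3.92},\qquad \sum\lambda_k^2\theta_k^2\le T\le n^3.$$

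Consequently, outside an event of probability $o(n^{-1/4})$,

$$Q/\lambda_1^2=(1+o(1))\sum_{k\ge2}(\lambda_k'/\lambda_1')^2\xi_k^2.$$

The claimed limit is continuous in $y$. So we may take $\theta=0$ and replace the eigenvalues by the ordered values of $(b_i/U_i)^2$. We may also normalize so that $\sum b_i=1$.

*Step 4: the limit.* The $\xi_k$ are i.i.d. and independent of the design, so we can index them by $I$. Put

$$Q_i=\sum_{j\ne i}(b_j/U_j)^4\xi_j^2,\qquad M_i=\max_{j\ne i}b_j/U_j.$$

Split according to the index of the largest eigenvalue, and integrate over the corresponding $U_i$. The conditional probability given $\mathcal F$, multiplied by $n^{1/4}$, becomes

$$(31)\quad \sum_ib_i\,\mathbf E\min\Big\{\frac{n^{1/4}}{b_i},\ \frac{n^{1/4}}{M_i},\ \Big(\frac y{Q_i}\Big)^{1/4}\Big\}.$$

Here and in the rest of this proof, the $b_i$ are held fixed.

Let $\phi(z)=1-\mathbf E\exp(-z^4\xi^2/U^4)$, with $\xi$ standard normal and $U$ an independent uniform variable. As $z\to0$,

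$$\frac{\phi(z)}z\to\int_0^\infty\mathbf E\big(1-e^{-\xi^2/v^4}\big)dv=\Gamma(3/4)\,\mathbf E|\xi|^{1/2}=\frac{2^{1/4}\Gamma(3/4)^2}{\sqrt\pi}=:b_*.$$

By (30), uniformly in $i$ and in the conditioning,

$$\mathbf Ee^{-sQ_i}=\prod_{j\ne i}\big[1-\phi(s^{1/4}b_j)\big]\to\exp(-b_*s^{1/4}).$$

Next, $1-\phi(z)\le(1+2z^4)^{-1/2}$. Together with the behavior at zero, this gives $1-\phi(z)\le(1+cz)^{-1}$ for all $z\ge0$. Divide the indices $j\ne i$ into three groups, each of total weight at least $1/4$. We get $\mathbf Ee^{-sQ_i}\le(1+cs^{1/4})^{-3}$. The formula

$$\mathbf EQ_i^{-a}=\frac1{\Gamma(a)}\int_0^\infty s^{a-1}\,\mathbf Ee^{-sQ_i}\,ds$$

now shows that $\mathbf EQ_i^{-1/2}\le C$ and that $\mathbf EQ_i^{-1/4}\to4/[b_*\Gamma(1/4)]=\kappa_0$.

In particular, the $Q_i^{-1/4}$ are uniformly integrable. Also $b_i\le1$ and $\mathbf P\{M_i>t\}\le1/t$. Dropping the first two entries of the minimum therefore changes (31) by $o(1)$, and (31) tends to $\kappa_0y^{1/4}$. $\square$

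*Proof of Theorem 1.* Put $P_n=\mathbf P\{A(\hat\beta)<1\}$. Suppose that $A(\hat\beta)<1$ and $|\|\xi\|^2-n|\le n^{2/3}$. Then $\sum a_k^2Z_k^2\le24/n$ at $\hat\beta$, by (11), and so $\ell(\hat\beta)=n(1+o(1))$. Lemma 6 and (11) give

$$(32)\quad R(\hat f_{\hat\alpha_r},f)=(1+o(1))P_n+O(n^{-4/5}).$$

Also $P_n\le\mathbf P(\mathcal D)+\mathbf P\{\|\xi\|^2>2n\}\le Cn^{-3/4}$. This proves the upper bound in (5).

To evaluate $P_n$, we compare two minima. By (10), (24), (25), and the bound on $\mathbf P(\mathcal D_1)$,

$$(33)\quad \min_{A\ge1}G=1+O(n^{-1/3})\quad\text{with probability }1-O(1/n).$$

The competing minimum and its approximation are

$$G_r=\min_{r\le A\le1}G,\qquad \tilde G=n\Big[Z_1^2+\frac Q{(1-r)^2\lambda_1^2}\Big].$$

Suppose first that $T'\le n^{-0.02}\lambda_1$. If $A\le1$ and $\beta>0$, then

$$\beta T'\le2\sum_{k\ge2}a_k\le2h_1\le\frac2{\beta\lambda_1},$$

whence $\beta T'\le2n^{-0.01}$. Since $a_k/a_1=\lambda_kh_k/(\lambda_1h_1)$ and $1/(\lambda_1h_1)=\beta+1/\lambda_1$, we get

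$$\frac A{a_1}=1+O(n^{-0.01}),\qquad G=\big(1+O(n^{-0.01})\big)\,n\Big[Z_1^2+\frac Q{h_1^2\lambda_1^2}\Big].$$

The bracket increases with $\beta$. At the smallest admissible $\beta$ we have $A=r$, so $h_1=1-r+O(n^{-0.01})$. Hence $G_r=(1+o(1))\tilde G$.

Suppose next that $T'>n^{-0.02}\lambda_1$ and that $\mathcal G$ holds. Since $G(0)\le\tilde G$, both $\{G_r\le2\}$ and $\{\tilde G\le2\}$ are contained in $\mathcal D$. If $T\le n^{2.3}$, then $\mathbf P_X(\mathcal D)\le Cn^{-q}$ by Lemma 5(a). Otherwise $T'\ge2n^{2.1}$, and (15) gives $\lambda_2\ge T'/(2J)\ge cn^{-0.02}\lambda_1$. Then $\mathbf P_X(\mathcal D)\le Cn^{-0.98}$ by Lemma 5(b).

Combining these two cases with (33), we obtain, for each fixed $s\in(0,1)$ and large $n$,

$$(34)\quad \mathbf P\{\tilde G\le1-s\}-Cn^{-0.98}\le P_n\le\mathbf P\{\tilde G\le1+s\}+Cn^{-0.98}.$$

On $\mathcal G$ we have $\theta_1=o(1)$, by (15) and (27). Integrating over $Z_1$ therefore gives, for fixed $t\in(0,2)$,

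$$(35)\quad \mathbf P\{\tilde G\le t\}=(1+o(1))\sqrt{\frac2{\pi n}}\int_0^{\sqrt t}\mathbf P\big\{nQ\le(1-r)^2(t-z^2)\lambda_1^2\big\}\,dz+O(n^{-q}).$$

By (27), $\mathbf E_XQ\le T'^2+\lambda_2\le2T'^2$ on $\mathcal G$, so $\mathbf P_X\{Q\le4T'^2\}\ge1/2$. Apply (22) with $M=4/(1-r)$. For $t=1/2$ and $z\le1/2$, the integrand in (35) is then at least $cn^{-1/4}$. With (34) and (32), this proves the lower bound in (5).

If $m=2$, insert Lemma 7 into (35). Dominated convergence applies because the probability in that lemma is monotone in $y$. Letting $s\to0$ in (34), we get

$$n^{3/4}P_n\to\kappa_0\sqrt{\frac{2(1-r)}\pi}\int_0^1(1-z^2)^{1/4}dz.$$

The integral equals $\sqrt\pi\,\Gamma(1/4)/[6\Gamma(3/4)]$, so the limit is $\kappa\sqrt{1-r}$. By (32), this proves (6). $\square$

**2.5. PROOF OF THEOREM 2.** If $r\ge1$, then $A(\hat\beta)\ge1$ always holds. Dividing the inequality of Lemma 6 by $n$ gives (7). $\square$

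**2.6. PROOF OF THEOREM 3.** (a) Here $n$ is fixed, constants may depend on $n$, and we define $K$ with $x_i=X_i$. Let $\omega\in(0,1)$ be small. Consider designs with a close pair at each end:

$$X_2-X_1=s_1,\qquad X_n-X_{n-1}=s_2,\qquad 0<s_1\le\omega s_2,\qquad s_2\le\frac1{4n}.$$

Let $X_1$ and all the other gaps lie in $[1/(4n),1/(2n)]$. On this set the joint density of $X_1$ and the gaps is bounded below. Since $n\ge2m+2$, the windows of $1$ and $n$ are disjoint. Lemma 1, with $i=1$ in part (c), gives

$$\lambda_1\ge cs_1^{-2},\qquad \lambda_2\asymp s_2^{-2},\qquad \lambda_2/\lambda_1\le C\omega^2.$$

Suppose that $|Z_1|\le\omega$ and $1\le|Z_k|\le2$ for all $k\ge2$. Since $f$ is bounded, this has conditional probability at least $c(\omega,f)>0$. At $\beta=(\lambda_1\lambda_2)^{-1/2}$ we have $a_1+a_2=1$. This value is therefore admissible, and

$$G(\beta)\le n(\omega^2+4n\lambda_2/\lambda_1)\le C\omega^2.$$

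On the other hand, $G\ge1/(4n)$ wherever $a_2\ge1/2$. Fix $\omega$ so that $C\omega^2<1/(4n)$. Then $h_2(\hat\beta)\ge1/2$, and the selected spline $\hat f$ satisfies

$$\int_0^1[\hat f^{(m)}]^2=\sum\lambda_kh_k^2(\hat\beta)Z_k^2\ge cs_2^{-2}.$$

On each long gap, $\hat f$ is a polynomial of degree at most $2m-1$, so $|\hat f^{(m)}|^2\le C\int_0^1\hat f^2$ there. Because $\hat f$ is a natural spline, $\hat f^{(m)}$ is continuous, vanishes outside $[X_1,X_n]$, and is a multiple of $(x-X_1)^{m-1}$ on $[X_1,X_2]$. The same bound thus holds on the first short gap, and likewise on the last. Hence $\int_0^1\hat f^2\ge cs_2^{-2}$, and

$$\mathbf E\int_0^1\hat f^2\ge c(\omega,f)\int_0^{1/(4n)}\int_0^{\omega s_2}s_2^{-2}\,ds_1\,ds_2=\infty.$$

As $f$ is bounded, (a) follows.

(b) Take $r_0=2J+1$. Adding a polynomial of degree below $m$ to $f$ changes neither the criterion nor the error. So we may assume that $|f|\le\sqrt L$. We always have

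$$(36)\quad \int_0^1[\hat f^{(m)}]^2=\Lambda^{2m-1}\sum\lambda_kh_k^2(\hat\beta)Z_k^2\le\Lambda^{2m-1}\|\mathbf Y\|^2/\hat\beta.$$

We also use an elementary consequence of Lagrange interpolation and Rolle's theorem. If the points $z_1,\dots,z_m$ of an interval of length $b$ are at distance at least $b\Delta$ from each other, then on this interval

$$(37)\quad \int u^2\le Cb\Delta^{2-2m}\sum_{j=1}^mu^2(z_j)+Cb^{2m}\int[u^{(m)}]^2.$$

Divide $[0,1]$ into equal cells of length $b\asymp(\log n)/n$, and divide each cell into $2m$ equal parts. If $nb/\log n$ is large enough, then with probability $1-O(n^{-q})$ every part contains at least $cnb$ design points. Average (37) over design points taken from alternate parts, with $u=\hat f-f$, and sum over the cells. This gives

$$(38)\quad \int_0^1(\hat f-f)^2\le\frac{C\ell(\hat\beta)}n+Cb^{2m}\Big(L+\int_0^1[\hat f^{(m)}]^2\Big).$$

Since $r>2J$, Lemma 5(a) and (11) show that $A(\hat\beta)>\delta n$ with probability $1-O(n^{-q})$. With the same probability, $\mathcal G$ holds, $\|\mathbf Y\|^2\le Cn$, and $\zeta\le\sqrt n$. Then (26) gives $H_2(\hat\beta)\le C\sqrt n$, and (17) gives $\hat\beta\ge cn^m$. By (36), the right-hand side of (38) is at most $C[\ell(\hat\beta)+1]/n$. By Theorem 2 and (3), the expectation of this bound is $O(n^{-2m/(2m+1)})$.

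It remains to control the exceptional event of probability $O(n^{-q})$. For every design,

$$J+1\le A(\hat\beta)\le J+\hat\beta\sum_{k>J}\lambda_k,$$

so $1/\hat\beta\le C\tau$ by (12). Let $\Delta$ be the largest possible separation of $m$ design points. Splitting the unordered sample into disjoint $m$-tuples gives $\mathbf P\{\Delta\le t\}\le(Ct)^{\lfloor n/m\rfloor}$. Thus each fixed negative moment of $\Delta$ is bounded for large $n$. Apply (37) on $[0,1]$ to $\hat f$, and use (36) and $|\hat f(X_i)|\le\|\mathbf Y\|$:

$$\int_0^1(\hat f-f)^2\le C(1+\|\mathbf Y\|^2)\big(\Delta^{2-2m}+\Lambda^{2m-1}\tau\big).$$

By (14) and Hölder's inequality, the right-hand side has second moment at most $Cn^{4m+5}$. Since $q=4m+7$, the Cauchy–Schwarz inequality bounds the contribution of the exceptional event by $C/n$. This completes the proof. $\square$
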